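# Sequential Synthetic Control as Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle estimator behind Sequential Synthetic Difference-in-Differences (SDiD) minimizes one criterion for the whole panel, yet it can be computed cell by cell and is never revised. We ask which feasible estimators have both properties. Among rotation-invariant methods there is exactly one family: sequential ridge synthetic control. It is the unique stationary point of nonconvex log-determinant matrix completion, and staggered designs are the only ones in which that problem always has a single local minimum. Sequential SDiD itself is not the solution of any such problem. With its weights held fixed, however, it is exactly a feasible version of the oracle regression and exactly the first-order bias correction of the log-determinant solution. These identities give a finite-sample bound on the distance to the oracle that holds at every factor strength, with a constant that does not grow with the horizon.

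**Keywords:** staggered adoption, synthetic control, matrix completion, log-determinant, interactive fixed effects, weak factors.

**JEL Codes:** C21, C23, C38.

## 1 Introduction

In an event study with staggered adoption, the untreated outcomes form a matrix from which a staircase of entries is missing. Researchers fill in this staircase in one of two ways. Synthetic control (SC) methods work locally, predicting each missing outcome with weights fitted on other units or earlier periods (Abadie et al., 2010; Arkhangelsky et al., 2021). Matrix completion methods work globally, choosing all missing outcomes at once to bring the panel close to low rank (Athey et al., 2021). Local methods have explicit weights, and their estimates do not change when new periods arrive. Global methods have an objective that says what the estimates achieve jointly.

Arkhangelsky and Samkov (2024), henceforth AS, found an estimator that is both. Their oracle OLS, which knows the latent factors and loadings, is defined by one least squares problem and is reproduced exactly by cell-by-cell imputation. Their feasible estimator, Sequential SDiD, inserts ridge weights into that recursion and comes with no objective. We ask whether it minimizes anything and, more generally, which feasible estimators are local and global at the same time.

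The answer is a single one-parameter family. Drop the time weights from the AS recursion and call the result Sequential SC. We show that it is the global minimizer, and the only stationary point, of the log-determinant of the demeaned panel, a standard nonconvex surrogate for rank. Our main result is the converse. Any method that is sequential, self-consistent and invariant to rotations is Sequential SC. The theorem assumes neither linearity nor continuity. It implies that every other well-defined estimator based on a criterion for the singular values must sometimes revise its past estimates.

Sequential SDiD lies outside this family, and it can assign different counterfactuals to two periods with identical data. The cause is that it refits its weights on its own imputations. If each set of weights is fitted once, on untreated data, the recursion solves the oracle's least squares problem with the unknown projections replaced by ridge estimates. It also equals $(1-\eta^2\partial/\partial\eta^2)$ applied to Sequential SC, where $\eta^2$ is the penalty.

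These results add to three lines of work.

First, they extend the algebraic equivalences among panel estimators. Athey et al. (2021) present regression across units, regression across periods and matrix completion as three different methods. Shen et al. (2023) show that the first two coincide under ridge penalties for a single missing cell, and Bruns-Smith et al. (2023) work out the algebra of estimators that combine two ridge fits. We show that all three coincide on every staircase, and that no other invariant rule can be both sequential and global.

Second, they determine the designs on which the log-determinant heuristic of Fazel et al. (2003) always has a unique local minimum. Existing guarantees concern convergence to stationary points (Mohan and Fazel, 2012) or local convergence under random sampling (Kümmerle and Mayrink Verdun, 2021). Some of our ingredients are classical. Anderson (1957) factored the Gaussian likelihood of a monotone missing-data pattern into regressions, and maximizing such a likelihood over the missing values gives regression imputation (see Little and Rubin, 1983). Theorem 3.1 is a penalized, two-way relative of these facts. Its product formula is a sign-reversed analogue of the Schur-parameter factorization in the theory of positive and contractive completions, where the special role of chordal patterns is well known (Dym and Gohberg, 1981; Grone et al., 1984; Constantinescu, 1996). Imputation with estimated row and column covariances appears in Allen and Tibshirani (2010).

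Finally, the global objective gives a statistical guarantee that needs no induction over steps. AS prove oracle equivalence asymptotically, for a fixed panel and factors above the noise level. Eslami (2026) bounds error propagation in a different recursion, conditional on a Lipschitz constant for each step. Large-panel methods such as Choi and Yuan (2023) and Yan and Wainwright (2024) tolerate much more noise than we do, but they split the staircase into blocks and require a lower bound on factor strength. Our bound is deterministic and holds at every factor strength. Its constant is free of the numbers of cohorts and periods.

Two limitations should be kept in mind. Rotation invariance excludes weights constrained to a simplex, so the characterization does not cover them. The statistical bound concerns the low-noise regime of AS, and it is proved for Sequential SC and the fixed-weight estimator, not for the version that refits.

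Section 2 defines the estimators and Section 3 states the main results. Section 4 treats general designs, Section 5 works through an example, and Section 6 concludes.

**Notation:** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_{op}$ is the operator norm, and $A^+$ is the pseudoinverse. We write $z:=\eta^2$ throughout, and $a_n\ll b_n$ when $a_n/b_n\to0$.

## 2 Methodology

This section introduces the panel and the estimators, and then changes coordinates to remove the fixed effects.

### 2.1 Setup

We observe average outcomes $Y_{j,t}$ for cohorts $j=0,\dots,J$ and periods $t=0,\dots,T$. Cohort $j$ has adoption date $a_j$ and share $\pi_j>0$, with $\sum_j\pi_j=1$.

**Assumption 2.1** (Staggered adoption). *The cohorts are ordered so that $\infty=a_0\ge a_1\ge\dots\ge a_J\ge1$, and the treated cells are $\mathcal D:=\{(j,t):t\ge a_j\}$.*

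Ties are allowed, so a cohort may be a state or a single unit. An estimator is a matrix $\hat\tau$ supported on $\mathcal D$, and $\hat Y:=Y-\hat\tau$ is the completed panel.

AS work with the model
$$Y_{j,t}=\alpha_j+\beta_t+\theta_j^\top\psi_t+\tau_{j,t}+\epsilon_{j,t},\qquad \theta_j,\psi_t\in\mathbb R^r,\tag{2.1}$$
where $\tau$ is supported on $\mathcal D$. Their oracle $\hat\tau^{OLS}$ treats $\theta_j$ and $\psi_t$ as known and minimizes
$$\sum_{j,t}\pi_j\big(Y_{j,t}-\tau_{j,t}-\alpha_j-\beta_t-\theta_j^\top\phi_t-\nu_j^\top\psi_t\big)^2\tag{2.2}$$
over the remaining parameters. We use the model only for comparisons with this oracle.

For any panel $Z$, let $\ddot Z_{j,t}$ be $\sqrt{\pi_j}$ times the residual from the $\pi$-weighted regression of $Z$ on cohort and period dummies. For $\eta>0$, the log-determinant criterion is
$$Q(\tau):=\log\det\big(I+\ddot Z\ddot Z^\top/\eta^2\big),\qquad Z=Y-\tau.\tag{2.3}$$
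It charges $\log(1+s^2/\eta^2)$ for a singular value $s$. Small singular values are thus penalized like residuals and large ones only lightly. The criterion does not involve $r$, and it is not convex.

### 2.2 Estimators

Fix a treated cell $(j,t)$, and suppose that all other cells $(i,l)$ with $i\le j$ and $l\le t$ have been completed. The unit and time weights solve
$$\min_{\mu,\ \sum_i\omega_i=1}\ \sum_{l<t}\Big(\hat Y_{j,l}-\mu-\sum_{i<j}\omega_i\hat Y_{i,l}\Big)^2+\eta^2\sum_{i<j}\frac{\omega_i^2}{\pi_i},\tag{2.4}$$
$$\min_{\mu,\ \sum_l\lambda_l=1}\ \sum_{i<j}\pi_i\Big(\hat Y_{i,t}-\mu-\sum_{l<t}\lambda_l\hat Y_{i,l}\Big)^2+\eta^2\sum_{l<t}\lambda_l^2.\tag{2.5}$$

> **Algorithm 1: Sequential imputation**
>
> Start from $\hat Y=Y$. Visit the treated cells in increasing order of $t$, and within a period in increasing order of $j$. At each cell, choose weights $\omega$ and $\lambda$ and set
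> $$\hat Y_{j,t}:=\sum_{i<j}\omega_i\hat Y_{i,t}+\sum_{l<t}\lambda_l\Big(\hat Y_{j,l}-\sum_{i<j}\omega_i\hat Y_{i,l}\Big).$$
> Return $\hat\tau=Y-\hat Y$.

We study three choices of weights.

- **Sequential SDiD** solves (2.4) and (2.5) afresh at every cell.
- **Sequential SC**, $\hat\tau^{SC}$, solves (2.4) at every cell and sets $\lambda_l=1/t$. This is ridge synthetic control with an intercept.
- **Fixed-weight SDiD**, $\hat\tau^{FW}$, solves (2.4) once per cohort, at its first treated period. It solves (2.5) once per period, using the cohorts still untreated. All of its weights come from untreated data.

**Remark 2.1.** AS omit the factor $\pi_i$ in (2.5). We include it so that both regressions use the same metric as the oracle. With equal shares the change only rescales the time penalty. The counterexample in Section 5 covers both versions.

### 2.3 Removing the fixed effects

Define $H\in\mathbb R^{J\times(J+1)}$ by
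$$(Hy)_j:=\Big(\frac1{\pi_j}+\frac1{\sum_{i<j}\pi_i}\Big)^{-1/2}\Big(y_j-\frac{\sum_{i<j}\pi_iy_i}{\sum_{i<j}\pi_i}\Big),\qquad j=1,\dots,J.$$
Define $K\in\mathbb R^{T\times(T+1)}$ in the same way with all weights equal to one. These are Helmert transformations. Entry $(j,t)$ of $HYK^\top$ is a scaled difference-in-differences that compares cohort $j$ with later adopters and period $t$ with earlier periods.

A *staircase* is a matrix whose missing cells form a set closed under increasing either index. Deleting the cells in $\mathcal D$ from $HYK^\top$ gives a staircase. A *completion* is any full matrix $X$ that agrees with its observed entries. For a given cell $(j,t)$, we partition the leading $j\times t$ block of $X$ as
$$\begin{pmatrix}A&b\\ c^\top&X_{j,t}\end{pmatrix}.\tag{2.6}$$
Products involving empty blocks are zero. Let $\Theta$ and $\Psi$ have rows $\theta_j^\top$ and $\psi_t^\top$. Let $P_1$ and $P_2$ project onto the orthogonal complements of the column spaces of $H\Theta$ and $K\Psi$.

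**Lemma 2.1.** *The map $\tau\mapsto X=H(Y-\tau)K^\top$ is an affine bijection from matrices supported on $\mathcal D$ to completions. Under this map:*

1. *$Q=\log\det(I+XX^\top/z)$, and the oracle minimizes $\langle X,P_1XP_2\rangle$.*
2. *Problems (2.4) and (2.5) become the unconstrained ridge regressions with solutions $\omega=(zI+AA^\top)^{-1}Ac$ and $\lambda=(zI+A^\top A)^{-1}A^\top b$.*
3. *Algorithm 1 sets $X_{j,t}=\omega^\top b+c^\top\lambda-\omega^\top A\lambda$. Uniform time weights correspond to $\lambda=0$, so Sequential SC sets*
$$X_{j,t}=c^\top A^\top(zI+AA^\top)^{-1}b.\tag{2.7}$$

We extend Sequential SC to $\eta=0$ by the rule $c^\top A^+b$, and to $\eta=\infty$ by the rule $0$. The latter minimizes $\|X\|^2$, so it is the two-way imputation estimator of Borusyak et al. (2024).

## 3 Theoretical Analysis

We first identify the problem that Sequential SC solves and show that no other method shares its properties. We then relate it to SDiD and to the oracle. Assumption 2.1 is maintained, and proofs appear in Appendix A.

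### 3.1 Sequential SC

For any matrix $X$ and any cell, treated or not, define the standardized SC residual
$$g_{j,t}:=\frac{X_{j,t}-c^\top A^\top(zI+AA^\top)^{-1}b}{\eta\,\sqrt{1+b^\top(zI+AA^\top)^{-1}b}\,\sqrt{1+c^\top(zI+A^\top A)^{-1}c}}.$$

**Theorem 3.1.** *Let $0<\eta<\infty$.*

1. *For every matrix $X$,*
$$\log\det(I+XX^\top/z)=\sum_{j,t}\log(1+g_{j,t}^2).\tag{3.1}$$
2. *For every panel $Y$, $\hat\tau^{SC}$ is the global minimizer of $Q$ and its only stationary point.*
3. *On the panel completed by Sequential SC, the solution of (2.4) is the same at all treated cells of a cohort, and the solution of (2.5) is the same at all treated cells of a period. The two regressions give the same prediction at every treated cell.*

Identity (3.1) splits a global measure of rank into one term per cell. The untreated cells contribute one-step placebo errors, which no choice of $\tau$ can alter. Sequential SC sets every remaining term to zero. By part 3, one reaches the same panel by fitting one synthetic control per cohort, by fitting one regression on past outcomes per period, or by matrix completion.

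### 3.2 Uniqueness

A *method* is any rule that assigns a completion to every staircase of every size. We consider three properties.

- **Sequential.** Deleting the last column or the last row leaves the remaining imputations unchanged.
- **Self-consistent.** If a missing cell is entered as data at its imputed value, and the result is a staircase, the completion is unchanged.
- **Invariant.** Let $O_1$ and $O_2$ be orthogonal matrices that mix only rows, and only columns, with the same missing pattern. Transforming the data by $X\mapsto O_1XO_2^\top$ transforms the completion in the same way.

The first property is the one AS establish for the oracle: an estimate uses neither later periods nor earlier adopters. The second holds for the unique minimizer of any criterion of the completed matrix. The third holds if that criterion depends only on singular values. The transformations involved preserve the design, the rank of the signal and the law of spherical noise.

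**Theorem 3.2.** *A method is sequential, self-consistent and invariant if and only if it is Sequential SC for some $\eta\in[0,\infty]$.*

The three properties make no mention of weights or penalties. They nevertheless force the imputation to be a weighted sum of donors, the weights to be ridge weights, and the penalty to be the same for every cell and every panel size.

**Corollary 3.1.** *Suppose a method selects, for every staircase, the unique best completion under a fixed ranking of the nonzero singular values. If adding a period never changes earlier imputations, the method is Sequential SC for some $\eta\in[0,\infty]$.*

The ranking can come from any criterion, smooth or not, with ties broken by a second criterion. Take nuclear-norm-penalized least squares with a fixed penalty, breaking ties by the Frobenius norm. On a $2\times2$ staircase with three entries equal to $s>0$, it imputes zero for small $s$ but not for large $s$. No member of the family does this, so that estimator must sometimes revise its past estimates.

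### 3.3 Sequential SC vs. Sequential SDiD

Sequential SDiD is sequential and self-consistent by construction, and its rule differs from (2.7). By Theorem 3.2 it is not invariant, so it is not the unique minimizer of any criterion for the singular values. Holding its weights fixed restores a global description.

Let $\hat X$ be the Sequential SC completion, and put
$$\hat P_1:=(I+\hat X\hat X^\top/z)^{-1},\qquad \hat P_2:=(I+\hat X^\top\hat X/z)^{-1}.$$
These matrices nearly remove directions whose singular values are well above $\eta$ and nearly preserve those well below it. They are natural estimates of $P_1$ and $P_2$.

**Theorem 3.3.** *Let $0<\eta<\infty$. For every panel, the fixed-weight SDiD completion is the unique minimizer of $\langle X,\hat P_1X\hat P_2\rangle$ over completions. Moreover,*
$$\hat\tau^{FW}=\hat\tau^{SC}-z\,\frac{\partial\hat\tau^{SC}}{\partial z}.\tag{3.2}$$

The first statement is an exact feasible counterpart of Proposition 3.1 in AS. The second says what the time weights do: they extrapolate the ridge path linearly to zero penalty, at all horizons at once.

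**Remark 3.1.** The criterion $Q$ does not refer to an ordering of the cohorts. Hence neither $\hat\tau^{SC}$ nor, by (3.2), $\hat\tau^{FW}$ depends on how ties in adoption dates are broken. The separate handling of ties in Remark 5.1 of AS is not needed for either estimator.

### 3.4 Efficiency

Write $\|\delta\|_\pi^2:=\sum_{j,t}\pi_j\delta_{j,t}^2$. For a decomposition (2.1), let $e:=\|\epsilon\|_\pi$. Let $\sigma$ be the $r$th singular value of the demeaned factor matrix $H\Theta\Psi^\top K^\top$, with $\sigma=\infty$ if $r=0$.

**Assumption 3.1** (Overlap). *Let $\bar\theta_j:=(1,\theta_j^\top)^\top$ and $\bar\psi_t:=(1,\psi_t^\top)^\top$. For some $\rho\in(0,1]$,*
$$\sum_{j:\,a_j>T}\pi_j\bar\theta_j\bar\theta_j^\top\succeq\rho\sum_j\pi_j\bar\theta_j\bar\theta_j^\top\succ0,\qquad \sum_{t<a_J}\bar\psi_t\bar\psi_t^\top\succeq\rho\sum_t\bar\psi_t\bar\psi_t^\top\succ0.$$

This is a quantitative form of the affine hull condition of AS, similar to the sub-block condition of Yan and Wainwright (2024). Rescaling the loadings or the factors does not affect it, so it places no restriction on factor strength.

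**Theorem 3.4.** *Take any decomposition (2.1) that satisfies Assumption 3.1, and any $\eta>0$ with $\eta\ge e$. Put $m:=\min\{1,\eta/\sigma\}$. Then $\|\hat\tau^{OLS}-\tau\|_\pi\le Ce$, and*
$$\|\hat\tau^{SC}-\hat\tau^{OLS}\|_\pi\le C\Big(\frac{e^3}{\eta^2}+\eta m\Big),\qquad \|\hat\tau^{FW}-\hat\tau^{OLS}\|_\pi\le C\Big(\frac{e^3}{\eta^2}+\eta m^3\Big),$$
*where $C$ depends only on $r$ and $\rho$.*

No assumption is made on the distribution of the errors. The constant does not grow with the number of imputation steps because of Theorem 3.1. The completed panel has a log-determinant no larger than that of the true panel, and this one inequality controls all the estimated weights together.

**Corollary 3.2.** *Consider a sequence of panels satisfying Assumption 3.1 with fixed $r$ and $\rho$. Suppose $e=O_p(n^{-1/2})$ and $\eta\gg n^{-1/2}$.*

1. *Both estimators are within $O_p(\eta)$ of $\tau$, whatever the behavior of $\sigma$.*
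2. *If $\eta^4\ll n^{-1/2}\sigma^3$, then $\|\hat\tau^{FW}-\hat\tau^{OLS}\|_\pi=o_p(n^{-1/2})$. If $\eta^2\ll n^{-1/2}\sigma$, the same holds for $\hat\tau^{SC}$.*

The range of $\eta$ for $\hat\tau^{FW}$ has the same form as in Theorem 3.1 of AS. Within it, the fixed-weight estimator inherits the oracle's limit distribution and efficiency. Part 1 covers the weaker factors that their theorem excludes.

**Remark 3.2.** AS conjecture, in their Remark 3.3, that the right benchmark under vanishing factors is an oracle that ignores those below the noise level. For our two estimators this follows from Theorem 3.4, because any factors contributing $O(n^{-1/2})$ can be moved into $\epsilon$. Corollary 3.2 then applies with $r$ and $\sigma$ referring to the factors that remain.

**Remark 3.3.** Each term in the two comparisons is needed. On the $2\times2$ staircase with three entries equal to $s$, the estimators impute $s-sz/(s^2+z)$ and $s-sz^2/(s^2+z)^2$. If the data are one noiseless factor with $s\ge\eta$, the oracle imputes $s$, and the gaps have orders $\eta m$ and $\eta m^3$. If the data are pure noise with $s\le\eta/2$, the oracle imputes zero, and both gaps have order $s^3/\eta^2$.

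## 4 General Designs

The criterion (2.3) makes sense for any treatment pattern, including patterns with reversals. Its good behavior, however, is specific to staggered adoption.

**Theorem 4.1.** *Let $0<\eta<\infty$, and let $\mathcal D$ be any set of cells that avoids cohort $0$ and period $0$. Then $Q$ has exactly one local minimizer for every $Y$ if and only if $\mathcal D$ satisfies Assumption 2.1 after a relabeling of cohorts and periods.*

Two cohorts, each treated in some period when the other is not, are enough to produce a second local minimum for some data.

## 5 Numerical Illustration

Take three cohorts with equal shares, four periods, $\eta^2=1/12$, and untreated outcomes
$$\begin{pmatrix}0&0&0&0\\0&1&1&1\\0&1&?&?\end{pmatrix}.$$
The last two periods have identical data. If a criterion is unchanged by relabeling periods and has a unique minimizer, that minimizer must impute the same value in both.

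| Method | $\hat Y_{2,2}$ | $\hat Y_{2,3}$ |
|---|---|---|
| Sequential SC | $7/8$ | $7/8$ |
| Fixed-weight SDiD | $15/16$ | $15/16$ |
| Sequential SDiD, using (2.5) | $15/16$ | $737/784$ |
| Sequential SDiD, exactly as in AS | $31/32$ | $1087/1120$ |

The initial weight on cohort 1 is $(1+6z)/(1+12z)=3/4$. Sequential SC imputes $1-3z/(1+12z)$, and applying (3.2) to this expression gives the second row. The time weights from (2.5) are $(1/4,3/4)$ and $(1/7,3/7,3/7)$. Refitting at $t=3$ moves the unit weight to $43/56$, which gives the third row. In the last row the time weights are $(1/8,7/8)$ and $(1/15,7/15,7/15)$, and the refitted unit weight is $87/112$.

The discrepancies are numerically small. They suffice to show that neither version of Sequential SDiD is the unique minimizer of a criterion that treats periods symmetrically.

## 6 Conclusion

Under staggered adoption, ridge synthetic control, ridge regression on past outcomes and log-determinant matrix completion are the same estimator. Together with its two limits, it is the only invariant method that is both sequential and self-consistent. One derivative in the penalty turns it into a version of Sequential SDiD that solves a feasible analogue of the oracle regression and obeys a finite-sample oracle bound. When a factor has strength comparable to $\eta$, that bound controls the error but does not justify conventional confidence intervals, and we leave inference in that region open.

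## A Proofs

We say that a cell $(i,l)\neq(j,t)$ *precedes* $(j,t)$ if $i\le j$ and $l\le t$. Every cell that precedes an untreated cell is untreated.

### A.1 Fixed effects

**Proof of Lemma 2.1:** Entry $(j,t)$ of $HZK^\top$ is a positive multiple of $Z_{j,t}$ plus a linear function of preceding cells. Hence $\tau\mapsto H\tau K^\top$ is a triangular bijection of the matrices supported on $\mathcal D$.

The first $j$ rows of $H$ form a basis of the vectors supported on $\{0,\dots,j\}$ that sum to zero. This basis is orthonormal for the inner product $\sum_iu_iv_i/\pi_i$. Therefore
$$\min_\mu\sum_{i\le j}\pi_i(y_i-\mu)^2=\sum_{1\le i\le j}(Hy)_i^2,\tag{A.1}$$
and the same holds for $K$ with unit weights.

The matrices $O:=H\operatorname{diag}(\pi)^{-1/2}$ and $K$ have orthonormal rows, and $\ddot Z=O^\top(HZK^\top)K$. This gives the formula for $Q$. It also shows that, once $\alpha$ and $\beta$ are minimized out, (2.2) equals $\|X-H\Theta B_1-B_2(K\Psi)^\top\|^2$ with $B_1,B_2$ unrestricted. The minimum over $B_1,B_2$ is $\|P_1XP_2\|^2$, which proves part 1.

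In (2.4), write the contrast $(-\omega^\top,1,0,\dots,0)$ as $u^\top H/H_{j,j}$. Here $u$ ranges over vectors with $u_j=1$ and $u_i=0$ for $i>j$. By (A.1) for $K$, the objective is, up to an additive constant,
$$H_{j,j}^{-2}\Big(\sum_{1\le l<t}(u^\top X)_l^2+z\|u\|^2\Big).$$
This is the ridge regression of $c$ on $A^\top$. Likewise, write $(-\lambda^\top,1,0,\dots,0)=v^\top K/K_{t,t}$. By (A.1) for $H$, problem (2.5) becomes the ridge regression of $b$ on $A$.

Algorithm 1 sets the double contrast to zero, that is, $u^\top Xv=0$. Uniform time weights make $v$ the $t$th coordinate vector. Parts 2 and 3 follow. ∎

From now on $\omega$ and $\lambda$ denote the transformed weights.

### A.2 The log-determinant

**Proof of Theorem 3.1:**

1. Rescale $X$ so that $z=1$. Let $d_{j,t}:=\det(I+BB^\top)$, where $B$ is the leading $j\times t$ block, and set $d_{0,t}=d_{j,0}=1$. Put $R_1:=(I+AA^\top)^{-1}$ and $R_2:=(I+A^\top A)^{-1}$. We have
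$$d_{j,t}=\det\begin{pmatrix}I&B\\-B^\top&I\end{pmatrix},\qquad \begin{pmatrix}I&A\\-A^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}R_1&-R_1A\\A^\top R_1&R_2\end{pmatrix}.$$
The block matrix built from $A$ is a principal submatrix of the one built from $B$. With $x:=X_{j,t}-c^\top A^\top R_1b$, its Schur complement is
$$\begin{pmatrix}1+c^\top R_2c&x\\-x&1+b^\top R_1b\end{pmatrix}.$$
The determinant of this complement is $d_{j,t}/d_{j-1,t-1}$. Its diagonal entries are $d_{j,t-1}/d_{j-1,t-1}$ and $d_{j-1,t}/d_{j-1,t-1}$. Hence
$$\frac{d_{j,t}\,d_{j-1,t-1}}{d_{j,t-1}\,d_{j-1,t}}=1+g_{j,t}^2.$$
The product over all cells telescopes to $d_{J,T}$, which proves (3.1).

2. Each $g_{j,t}$ is a smooth function of $X_{j,t}$ and the preceding cells, and it is affine in $X_{j,t}$ with positive slope. For an untreated cell it is therefore the same in all completions. The map from the treated entries to $(g_{j,t})_{(j,t)\in\mathcal D}$ can be inverted smoothly one cell at a time, so it is a diffeomorphism of $\mathbb R^{\mathcal D}$. In these coordinates, $Q$ is a constant plus $\sum_{\mathcal D}\log(1+g_{j,t}^2)$. Its only stationary point is $g=0$, which is the global minimum and is the rule (2.7).

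3. The value (2.7) equals both $\omega^\top b$ and $c^\top\lambda$. Moving from $(j,t)$ to $(j,t+1)$ adds to the unit regression one observation that $\omega$ fits exactly. This adds a nonnegative term that vanishes at the old minimizer, so the minimizer is unchanged. The same argument applies to $\lambda$ in moving from $(j,t)$ to $(j+1,t)$. ∎

**Proof of Theorem 4.1:** Relabeling does not change $Q$, so sufficiency follows from Theorem 3.1.

If no relabeling gives a staggered design, the cohorts' sets of treated periods are not nested. Then there are $i,j,l,t\ge1$ with $(i,l),(j,t)\in\mathcal D$ and $(i,t),(j,l)\notin\mathcal D$. Set $Y_{i,t}=Y_{j,l}=s>0$, and set all other untreated outcomes to zero.

Let $Z$ be the completed panel without row $0$ and column $0$, both of which vanish. The transformed matrix is $H_*ZK_*^\top$, where $H_*$ and $K_*$ are fixed invertible matrices. Its singular values are within constant factors of those of $Z$. Therefore
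$$|Q-\log\det(I+ZZ^\top)|\le C_0,$$
with $C_0$ independent of $s$ and $Z$. In particular, $Q$ is coercive.

By the Cauchy–Binet formula, $\det(I+ZZ^\top)$ is one plus the sum of all squared minors of $Z$. On the hyperplane $Z_{i,l}=0$, one minor has absolute value $s^2$, so $Q\ge4\log s-C_0$ there. Now set $Z_{i,l}=Z_{j,t}=\pm s$ and the other treated entries to zero. Both choices have rank one and give $Q\le\log(1+4s^2)+C_0$. For large $s$, the minimum of $Q$ over each of the half-spaces $\pm Z_{i,l}\ge0$ is thus attained in its interior. This gives two local minimizers. ∎

### A.3 Uniqueness

**Proof of Theorem 3.2:** We begin with sufficiency. Any method that applies a fixed rule to the blocks (2.6) is sequential and self-consistent. For $0<\eta<\infty$, invariance follows from Theorem 3.1, and for $\eta=\infty$ it is immediate.

For $\eta=0$, a minimum-norm least squares solution is also unchanged by adding an observation that it fits exactly. Each row is therefore imputed with weights fitted on untreated data. These weights are the limits of the ridge weights as $\eta\downarrow0$. The method is thus a pointwise limit of invariant methods, and so it is invariant.

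For necessity, let $f(A,b,c)$ be the value imputed in (2.6) when only the last cell is missing. By the sequential property, any missing cell can be computed from its leading block. By self-consistency, the other missing cells of that block can be entered as data one at a time. The method therefore applies $f$ cell by cell, and it suffices to identify $f$.

If $A$ is empty, the last row or the last column contains no data. Changing its sign shows that $f=0$. Now let $A$ be $p\times q$ with $p,q\ge1$.

1. *The rule is bilinear.* Consider the staircase
$$\begin{pmatrix}A&b_1&b_2\\c^\top&?&?\end{pmatrix}.\tag{A.2}$$
The first imputation is $f(A,b_1,c)$. Swapping the last two columns shows that the second is $f(A,b_2,c)$. Rotating them gives
$$f(A,\alpha b_1+\beta b_2,c)=\alpha f(A,b_1,c)+\beta f(A,b_2,c)\quad\text{whenever }\alpha^2+\beta^2=1.$$
Taking $b_1=b_2=0$ and $\alpha=-1$ gives $f(A,0,c)=0$. Taking $b_2=0$ then gives homogeneity for $|\alpha|\le1$, and hence for all $\alpha$. Additivity follows. The same argument with rows gives linearity in $c$. Thus $f=c^\top\Phi(A)b$ for some $q\times p$ matrix $\Phi(A)$.

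2. *The rule respects singular vectors.* Invariance gives $\Phi(O_1AO_2^\top)=O_2\Phi(A)O_1^\top$. A rectangular diagonal matrix $\Sigma$ is unchanged by flipping the signs of its $k$th row and $k$th column together. It is also unchanged by flipping a zero row or a zero column alone. So $\Phi(\Sigma)$ is diagonal, with zeros wherever $\Sigma^\top$ has zeros. By the singular value decomposition,
$$\Phi(A)=A^\top\Gamma(A)\ \text{ with }\Gamma(A)\text{ symmetric},\qquad \Phi(A)b=0\ \text{ if }A^\top b=0.$$
If $A$ has full row rank, then $\Gamma(A)$ is unique and $\Gamma(O_1AO_2^\top)=O_1\Gamma(A)O_1^\top$.

3. *Self-consistency gives a resolvent identity.* Entering the first imputation in (A.2) as data leaves the second unchanged. Since $c$ and $b_2$ are arbitrary,
$$\big[\,I,\ \Phi(A)b\,\big]\,\Phi([A,b])=\Phi(A)\quad\text{for all }b.\tag{A.3}$$
Let $A$ have full row rank, and write $\Gamma:=\Gamma(A)$ and $\Gamma_b:=\Gamma([A,b])$. Cancelling $A^\top$ in (A.3), and then transposing, gives
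$$\Gamma-\Gamma_b=\Gamma bb^\top\Gamma_b=\Gamma_bbb^\top\Gamma.\tag{A.4}$$

4. *The identity forces ridge.* By (A.4), appending a column does not change the kernel of $\Gamma$. Let $A$ and $B$ both have $p$ rows and full row rank. The matrices $[A,B]$ and $[B,A]$ differ by a column permutation, so they have the same $\Gamma$. Hence $\Gamma(A)$ and $\Gamma(B)$ have the same kernel. Taking $B=OA$ shows that this kernel is preserved by every orthogonal $O$, so it is $\mathbb R^p$ or $\{0\}$.

   In the first case $\Phi=0$ on these matrices, and we set $z_p:=\infty$. In the second case, (A.4) gives $\Gamma_b^{-1}=\Gamma^{-1}+bb^\top$. Then $\Gamma(A)^{-1}-AA^\top$ is unchanged by appending columns. By the same comparison, it does not depend on $A$ and commutes with every orthogonal matrix. It therefore equals $z_pI$ for a scalar $z_p$. Since $z_pI+AA^\top$ is invertible for every $A$ of full row rank, $z_p\ge0$.

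5. *The formula extends to all matrices.* For a general $A$ with $p$ rows, append one at a time the columns of an orthonormal basis $B$ of the null space of $A^\top$. By step 2 and (A.3), $\Phi(A)$ consists of the first $q$ rows of $\Phi([A,B])$. Thus
$$\Phi(A)=A^\top(z_pI+AA^\top+BB^\top)^{-1}=A^\top(z_pI+AA^\top)^+,$$
read as zero if $z_p=\infty$. Finally, apply the row version of (A.3) with a zero row appended. It shows that $\Phi(A)$ consists of the first $p$ columns of $\Phi\binom{A}{0}$. Taking $A\ne0$ gives $z_{p+1}=z_p$. ∎

**Proof of Corollary 3.1:** A unique best completion remains best when one entry is fixed at its optimal value, so the method is self-consistent. Orthogonal transformations preserve singular values, so it is invariant. Transposition also preserves singular values and maps staircases to staircases. The absence of revisions for columns therefore implies the same for rows, and Theorem 3.2 applies. ∎

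### A.4 Fixed-weight SDiD

**Proof of Theorem 3.3:**

1. Let $u_j$ minimize $u^\top(zI+\hat X\hat X^\top)u$ over vectors whose $j$th entry is one and whose later entries are zero. This is the ridge regression of row $j$ of $\hat X$ on the earlier rows, using all columns. The treated observations are fitted exactly, as in part 3 of Theorem 3.1. For a treated cohort, $u_j$ therefore contains the fixed unit weights. Define $v_t$ in the same way from $zI+\hat X^\top\hat X$. For a period with treated cells, it contains the fixed time weights.

   The normal equations make the $u_j$ orthogonal for the inner product $\hat P_1^{-1}$. Hence $\hat P_1=\sum_jp_ju_ju_j^\top$ with $p_j>0$. Similarly, $\hat P_2=\sum_tq_tv_tv_t^\top$ with $q_t>0$. It follows that
$$\langle X,\hat P_1X\hat P_2\rangle=\sum_{j,t}p_jq_t\,(u_j^\top Xv_t)^2.$$
The untreated terms are the same in all completions. Exactly one completion makes all treated terms vanish, and by Lemma 2.1 it is the fixed-weight completion.

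2. Put $R_1:=(zI+\hat X\hat X^\top)^{-1}$, $R_2:=(zI+\hat X^\top\hat X)^{-1}$ and $N:=R_1\hat X$. The gradient of the log-determinant at $\hat X$ is $2N$, so $N$ vanishes on $\mathcal D$ for every $z>0$. By (2.7), $\hat X$ is smooth in $z$, and its derivative $\dot X$ is supported on $\mathcal D$. Using $I-\hat X^\top R_1\hat X=zR_2$ and $R_1\hat X=\hat XR_2$, we obtain
$$\frac{dN}{dz}=R_1(z\dot X-\hat X)R_2-N\dot X^\top N.$$
For $(j,t)\in\mathcal D$, the last matrix has entry $\sum_{i,l}N_{j,l}\dot X_{i,l}N_{i,t}$. A nonzero summand would require $l<a_j\le t<a_i\le l$, which is impossible. Hence $R_1(\hat X-z\dot X)R_2$ vanishes on $\mathcal D$. These are the normal equations of the problem in step 1, and $\hat X-z\dot X$ is a completion. Since $\tau$ is an affine function of the completion, (3.2) follows. ∎

### A.5 Comparison with the oracle

**Proof of Theorem 3.4:** Here $\lesssim$ hides constants that depend only on $r$ and $\rho$.

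Let $M:=H\Theta\Psi^\top K^\top=U\Sigma V^\top$ be a compact singular value decomposition, so that $P_1=I-UU^\top$ and $P_2=I-VV^\top$. The true completion is $X^*:=M+E$, where $E:=H\epsilon K^\top$ and $\|E\|\le e$. Let $X^{FW}$ and $X^{OLS}$ be the fixed-weight and oracle completions, and put
$$F:=\hat X-M,\qquad G:=\hat P_1\hat X=\hat X\hat P_2,\qquad \xi:=e+\eta m.$$
By Theorem 3.1, $G$ vanishes on $\mathcal D$. We also have $\|G\|_{op}\le\eta/2$ and $G\hat X^\top=z(I-\hat P_1)$.

1. *Optimality transfers overlap to the estimates.* Use the subscript $0$ for rows with $a_j>T$ and $\circ$ for the other rows. For a square matrix, these subscripts denote principal submatrices. By Assumption 3.1 and (A.1), $U_0^\top U_0\succeq\rho I$. Thus
$$\det(P_1)_\circ=\det(I-U_\circ^\top U_\circ)=\det(U_0^\top U_0)\ge\rho^r.$$

   For any completion $X$, let $S(X):=I+XX^\top/z$. The Schur complement formula gives
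$$\det\big(S(X)^{-1}\big)_\circ=\det S(X)_0\big/\det S(X).$$
The numerator is the same for all completions, and $\hat X$ minimizes the denominator. Hence $\det(\hat P_1)_\circ\ge\det(S(X^*)^{-1})_\circ$.

   Let $W$ be $(P_1)_\circ^{-1}$ times the $\circ$ rows of $P_1$. Its $\circ$ columns form the identity, $WM=0$, and $WW^\top=(P_1)_\circ^{-1}$. The minimizing property of the Schur complement gives
$$\big[(S(X^*)^{-1})_\circ\big]^{-1}\preceq WS(X^*)W^\top=W(I+EE^\top/z)W^\top.$$
The determinant on the right is at most $\det(WW^\top)\exp(\|E\|^2/z)\le3\rho^{-r}$.

   Put $\kappa:=\rho^r/3$. Both $(P_1)_\circ$ and $(\hat P_1)_\circ$ have determinant at least $\kappa$ and eigenvalues at most one, so both dominate $\kappa I$. The same holds for $P_2$ and $\hat P_2$ on the columns $t\ge a_J$.

   Now let $S_k\in\{P_k,\hat P_k\}$ for $k=1,2$, and let $\Delta$ be supported on $\mathcal D$. Then $\langle\Delta,S_1\Delta S_2\rangle\ge\kappa^2\|\Delta\|^2$. Consequently,
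$$S_1\Delta S_2=B\ \text{ on }\mathcal D\quad\Longrightarrow\quad\|\Delta\|\le\kappa^{-2}\|B\|.\tag{A.5}$$

2. *The completion is close to the factor matrix.* Since $MP_2=0$ and $G=0$ on $\mathcal D$,
$$\hat P_1(\hat X-X^*)P_2=-GVV^\top-\hat P_1EP_2\quad\text{on }\mathcal D.$$
By (A.5), $\|F\|\lesssim\|GV\|+e$. The bound $\|GV\|\le\sqrt r\,\eta/2$ gives $\|F\|\lesssim\eta$. Next,
$$GV=GM^\top U\Sigma^{-1}=\big(z(I-\hat P_1)-GF^\top\big)U\Sigma^{-1},$$
so $\|GV\|\lesssim z/\sigma$ as well. Thus $\|GV\|\lesssim\eta m$, and by symmetry $\|U^\top G\|\lesssim\eta m$. We have $\hat P_1M=(G-\hat P_1F)VV^\top$ and $M\hat P_2=UU^\top(G-F\hat P_2)$, and also $G=\hat P_1M+\hat P_1F$. Therefore
$$\|F\|+\|\hat P_1M\|+\|M\hat P_2\|+\|G\|\lesssim\xi.\tag{A.6}$$

3. *The estimated projections are accurate.* We have the identities
$$\hat P_1-P_1=\hat P_1MM^+-GF^\top P_1/z,\qquad \hat P_1M\hat P_2=(\hat P_1M)M^+(M\hat P_2).$$
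If $\sigma\ge\eta$, then $1/\sigma\le\xi/z$. Together with (A.6) and the analogous identity for $\hat P_2$, this gives
$$\|\hat P_k-P_k\|_{op}\lesssim\xi^2/z\quad(k=1,2),\qquad\|\hat P_1M\hat P_2\|\lesssim\xi^3/z.\tag{A.7}$$
If $\sigma<\eta$, then $\xi\ge\eta$, and (A.7) follows from $\|\hat P_k-P_k\|_{op}\le1$ and (A.6).

4. *Comparing normal equations.* The oracle satisfies $P_1X^{OLS}P_2=0$ on $\mathcal D$. Hence $P_1(X^*-X^{OLS})P_2=P_1EP_2$ there, and (A.5) gives $\|X^*-X^{OLS}\|\lesssim e$. So $F^{OLS}:=X^{OLS}-M$ satisfies $\|F^{OLS}\|\lesssim e$.

   By Theorem 3.3, $\hat P_1X^{FW}\hat P_2=0$ on $\mathcal D$. On $\mathcal D$ we therefore have
$$\hat P_1(X^{OLS}-X^{FW})\hat P_2=\hat P_1M\hat P_2+\hat P_1F^{OLS}\hat P_2-P_1F^{OLS}P_2,$$
$$\hat P_1(\hat X-X^{FW})\hat P_2=G(\hat P_2-P_2)-GVV^\top.$$
By (A.5)–(A.7),
$$\|X^{OLS}-X^{FW}\|\lesssim\xi^3/z,\qquad\|\hat X-X^{FW}\|\lesssim\xi^3/z+\eta m.$$
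Here $\xi^3/z\le4(e^3/\eta^2+\eta m^3)$.

5. *Returning to treatment effects.* Assumption 3.1 implies that the cohorts with $a_j>T$ have total share at least $\rho$. If $y$ vanishes on them, (A.1) and the Cauchy–Schwarz inequality give $\|Hy\|^2\ge\rho\sum_j\pi_jy_j^2$. The same argument applies to $K$ and the periods $t<a_J$. Hence $\|\delta\|_\pi\le\|H\delta K^\top\|/\rho$ for every $\delta$ supported on $\mathcal D$. Applying this to the bounds in step 4 completes the proof. ∎

**Proof of Corollary 3.2:** The event $e\le\eta$ has probability tending to one, and $e^3/\eta^2=o_p(n^{-1/2})$. Part 1 follows from Theorem 3.4 and $m\le1$. Part 2 follows from $\eta m^3\le\eta^4/\sigma^3$ and $\eta m\le\eta^2/\sigma$. ∎
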